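# Tracking a Traveling Arm with Bandits over Bandits: The Price of the Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The ABoB framework of Shabat et al. splits $k$ arms into $p$ clusters. A parent bandit chooses a cluster, and that cluster's child bandit chooses an arm. We determine how well *any* algorithms placed in this architecture can follow a changing best arm.

We assume bandit feedback, $p\ge2$ clusters of equal size at least two, and mean rewards that differ by at most $\ell$ within a cluster. Children see only their own calls, with no global clock and no messages. For horizons $T\ge128kn^2$, the minimax regret on the worst window of $n$ rounds is, up to one logarithmic factor,
$$\min\{n,\sqrt{pn}\}+\min\{\ell n,\ (\ell k)^{1/3}n^{2/3}\}.$$
A flat learner achieves $\tilde O(\sqrt{kn})$, so the hierarchy loses a polynomial factor once $n\gg k/\ell^2$. We prove the corresponding result for regular hierarchies of every fixed depth, with arbitrary nonincreasing cluster diameters. The upper bound comes from a new algorithm that keeps ABoB's running time. For two levels, we also show that two switches of the best arm already force regret of order $T^{2/3}$.

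## 1 Introduction

In online configuration tuning, each setting of a system's parameters is an arm of a multi-armed bandit (MAB). There are many arms, similar settings perform similarly, and the best setting moves with the workload.

Shabat et al. [1] address this problem with Adversarial Bandit over Bandits (ABoB). A parent treats each cluster as a virtual arm, and each child is an ordinary bandit algorithm that is updated only when selected. With $\sqrt k$ equal clusters, a round takes $O(\sqrt k)$ time. Their motivation and several of their experiments concern a "traveling" optimal arm, while their analysis compares against one fixed arm. They state that the hierarchy matches the flat $O(\sqrt{kT})$ bound, and that it reaches $\tilde O(k^{1/4}\sqrt T)$ for tight clusters and suitable children. They also propose deeper hierarchies as future work.

We ask for the best guarantee that this architecture can give against a traveling arm, over all choices of parent and child.

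The obstacle is that a child cannot tell whether it is the parent's favorite or is only sampled occasionally. It must explore sparingly in the first case, so it also explores sparingly in the second. The exploration rates of the two levels then multiply, and an improved arm in a neglected cluster stays hidden for a long time. We quantify this effect and show that nothing worse needs to happen.

**Paper Contributions.**

(i) *A lower bound for all algorithms.* We bound the window regret of every regular hierarchy without clocks or messages, for sufficiently long horizons (Theorem 4.2). The learners may know all parameters and share randomness.

(ii) *A lower bound with few switches.* For two levels, clusters of size $m\ge2$, and comparators with $3\le S\le T$ constant pieces, the regret is $\Omega(\min\{\ell T,(\ell mS)^{1/3}T^{2/3}\})$ (Theorem 4.3).

(iii) *A matching algorithm.* Tolled Bandit over Bandits (TBoB) attains the window bound within one logarithmic factor at every fixed depth (Theorem 4.6). It also settles the two-level switching regret up to a logarithm when $p$ is bounded.

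(iv) *A correction.* ABoB with EXP3 at both levels can have linear regret even against a fixed arm, contrary to Theorem 6.2 of [1] (Appendix A).

The table gives the two-level window regret for $n\ge p$, ignoring logarithms.

| Cluster diameter | Flat learner (upper bound) | Best hierarchy (tight) |
|---|---|---|
| $\ell\le\sqrt{p/n}$ | $\sqrt{pn}$ | $\sqrt{pn}$ |
| $\sqrt{p/n}\le\ell\le\sqrt{k/n}$ | $\ell n$ | $\ell n$ |
| $\ell\ge\sqrt{k/n}$ | $\sqrt{kn}$ | $\sqrt{kn}\,(\ell^2n/k)^{1/6}$ |

## 2 Related Work

For a single learner, fixed share [2] and its bandit version EXP3.S [3] track a changing arm, the latter with switching regret $\tilde O(\sqrt{kST})$. Lower bounds that hide an improved arm in a poorly sampled window appear in Garivier and Moulines [4] and Daniely et al. [5]. Our Claim 4.1 is a version of their argument.

Another line of work combines learners that receive feedback only when selected. Agarwal et al. [6] describe how such learners can be starved, and their CORRAL algorithm responds by sending them importance-weighted feedback. Singla et al. [7] prove a hardness result for arbitrary black-box learners and avoid it by letting the parent block feedback. With stationary rewards and a known horizon, Kao et al. [8] obtain $\tilde O(\sqrt{kT})$ regret for two levels without communication. Our lower bounds therefore depend on the best arm moving.

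The closest work is Hou [9], who studies fixed-arm regret in trees of depth $d$. His algorithm passes selection probabilities down the tree and has regret $O(T^{d/(d+1)})$. His lower bound is $\Omega(T^{(d-1)/d})$ and applies to a restricted class, the time-homogeneous oracle policies. We borrow his idea of multiplying small selection rates along a path. Our lower bounds apply to all local policies and exceed the square-root rate already at depth two, but they concern tracking rather than fixed-arm regret. Our algorithm reaches his upper exponent on every window without passing probabilities, and its dependence on the cluster diameters is optimal up to a logarithm.

Finally, a small reward range does not by itself scale down the $\sqrt{kT}$ rate under bandit feedback [10]. The $k^{1/4}$ bound of [1] assumes children with such scaling (their Property 1) and obtains them from side information. We assume no side information. Martin et al. [11] and Eldowa et al. [12] study tree-structured similarity for a single learner, whereas here the learning itself is divided among the nodes.

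## 3 Problem Formulation and TBoB Alg.

**Arms and rewards.** The $k$ arms are the leaves of a tree of depth $d$ whose root is at level $0$. Every node at level $j<d$ has $p_j\ge2$ children. We write $k_j=p_0\cdots p_j$, so $k=k_{d-1}$. Fix diameters $1\ge\ell_0\ge\dots\ge\ell_{d-1}>0$.

An oblivious adversary chooses mean rewards $c_t(a)\in[0,1]$. The instance is *admissible* if, in every round,
$$|c_t(a)-c_t(a')|\le\ell_j\quad\text{whenever $a,a'$ lie below the same level-$j$ node.}$$
Pulling $a_t$ returns a reward in $[0,1]$ with conditional mean $c_t(a_t)$. ABoB on an $\ell$-partition with equal clusters is the case $d=2$, $p_0=p$, $p_1=m=k/p$, $\ell_0=1$, $\ell_1=\ell$.

**Hierarchies.** In each round the root is called. A called node calls one of its children, until an arm is reached, and every node on the path sees the reward.

A node's choice depends only on a random seed and on the ordered list of its own earlier choices and rewards. In particular, a non-root node does not see how many rounds pass between its calls. This is the information that Algorithm 1 of [1] gives a child. The rules may depend on all problem parameters, including the horizon, and the nodes may share the seed.

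**Regret.** For an interval $I$ of rounds, let
$$R(I,a)=\mathbb E\sum_{t\in I}\big(c_t(a)-c_t(a_t)\big).$$
The *window regret* $W(n,T)$ is the supremum of $R(I,a)$ over admissible instances, arms $a$, and intervals $I\subseteq[T]$ with $|I|\le n$. The *switching regret* $R_S(T)$ is the worst expected regret over $[T]$ against a sequence of arms with at most $S$ constant pieces.

Our bounds are stated in terms of
$$\varepsilon_j(n)=\ell_j\min\Big\{1,\frac{k_j}{n\ell_j^2}\Big\}^{1/(j+2)},\qquad \varepsilon^*(n)=\max_{0\le j<d}\varepsilon_j(n).\tag{1}$$

**The algorithm.** A child's guarantee is measured in its own calls. To express it in rounds, we must divide by the rate at which the child is called, and changes in that rate are costly.

A TBoB node therefore keeps a fast distribution $w$, which it plays, and slow reference distributions $x^j$, which are used for this conversion. The error caused by $w\ne x^j$ is proportional to the diameter $\ell_j$. A toll of the same order pushes $w$ toward $x^j$ and pays for the error.

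TBoB takes a parameter $\varepsilon\in(0,1]$. Nodes at levels with $\ell_j\le\varepsilon$ are *frozen* and always call their first child. We treat each topmost frozen node as an arm. In the following description, $d$ counts only the remaining levels, so every $\ell_j>\varepsilon$.

Set $A_h=(7d)^{d-h}$, $A=A_0$, $\Lambda=\ln(5Ak/\varepsilon)$ and $\sigma_h=\varepsilon/p_h$. For each level $h<d$, define
$$\alpha_h=\frac{\sigma_h}{80A^2},\qquad D_{h,h}=\frac{\Lambda}{\alpha_h}.$$
For $h<j<d$, define
$$L_{h,j}=A_{h+1}\ell_j,\qquad \eta_{h,j}=\frac{\sigma_h}{40L_{h,j}D_{h+1,j}},\qquad D_{h,j}=\frac{45\Lambda L_{h,j}}{\sigma_h}D_{h+1,j}.$$
All updates have the form
$$\mathrm{Upd}(q,g,\eta)=\frac{q+\eta g}{1+\eta\sum_i g_i}.$$

> **Algorithm 1: TBoB at a node of level $h$**
>
> **Initialize** $w$ and $x^{h+1},\dots,x^{d-1}$ to the uniform distribution on the children.
>
> **On each call:**
>
> (a) For each $j>h$, set $\varphi^j_i=2L_{h,j}$ if $w_i\ge x^j_i$, and $\varphi^j_i=-2L_{h,j}$ otherwise. Let $\varphi=\sum_{j>h}\varphi^j$.
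>
> (b) Draw a child $b\sim w$, call it, and observe the reward $X$.
>
> (c) For each $j>h$, set $x^j\leftarrow\mathrm{Upd}\big(x^j,\ (w_i\varphi^j_i+\sigma_h)_i,\ \eta_{h,j}\big)$.
>
> (d) Set $w\leftarrow\mathrm{Upd}\big(w,\ (X\mathbf 1\{b=i\}-w_i\varphi_i+\sigma_h)_i,\ \alpha_h\big)$.

**Time Complexity and Ingredients.** A round takes $O(d\sum_hp_h)$ operations. For two levels this is $O(p+k/p)$, as for ABoB.

The subsidy $\sigma_h$ acts like fixed share [2] and like the bonus of EXP3.P [3]. Cancelling an inverse-probability cost with negative regret is an idea from CORRAL [6]. The logarithmic analysis of the update follows Prod [13], and the slow distribution recalls the mixing of past posteriors [14]. The new ingredient is the toll, which yields the dependence on the diameters.

## 4 Analytical Bounds for Hierarchies

### 4.1 Any Hierarchy: Much to Lose

Fix a level $j$ and put $\Delta=\ell_j/(4(j+2))$. We use Bernoulli instances whose means lie in $[\frac12-(j+1)\Delta,\ \frac12+\Delta]$ and agree on all arms below any one node of level $j+1$. This range has length $\ell_j/4$, so these instances are admissible.

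We realize the rewards by giving each arm an independent tape of uniform random variables, one per pull. This gives the following fact.

**Locality.** If the means below a node $v$ are constant in time, then the outcomes of $v$'s successive calls are determined by the seed, those means, and the tapes below $v$. They do not depend on when $v$ is called or on the means elsewhere. This follows by induction on the calls of $v$.

We first show that a rarely called node can hide an improvement.

**Claim 4.1.** *Let $z$ be a node of level $j+1$ and $J$ an interval. Suppose that during $J$ all means are at most $\frac12$, and those below $z$ equal $\frac12-(j+1)\Delta$. Suppose also that, with probability at least $7/8$, node $z$ is called at most $\rho|J|$ times in $J$, where $0<\rho\le1/32$.*

*Let $\omega\le|J|$ be a positive integer with $\omega\rho\ell_j^2\le1/64$. Then there is an interval $I\subseteq J$ of length $\omega$ with the following property. If the means below $z$ are raised to $\frac12+\Delta$ from the start of $I$ onward, the regret on $I$ is at least $\Delta\omega/4$.*

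*Proof.* Take $M=\lfloor|J|/\omega\rfloor\ge|J|/(2\omega)$ disjoint windows of length $\omega$ in $J$, and let $Q=16\rho\omega\le\omega/2$. On the assumed event, at most $\rho|J|/Q\le M/8$ windows contain more than $Q$ calls to $z$. By averaging, there is a window $I$ for which
$$E=\{z\text{ is called at most }Q\text{ times in }I\}$$
has probability at least $3/4$.

Consider an auxiliary experiment in which only the first $\lfloor Q\rfloor$ calls to $z$ in $I$ use the raised mean. It agrees with the raised instance until $E$ is decided, so both give $E$ the same probability.

By the chain rule and the inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the KL divergence from the original experiment to the auxiliary one is at most
$$Q\,\frac{(\ell_j/4)^2}{15/64}\le\frac{Q\ell_j^2}{3}\le\frac1{12}.$$
By Pinsker's inequality, $E$ has probability at least $1/2$ in the raised instance. On $E$, at least $\omega/2$ rounds of $I$ each lose at least $\Delta$ against an arm below $z$. No round of $I$ has negative regret against that arm. ∎

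Next we show that a hierarchy with small regret must have a rarely called node.

**Theorem 4.2.** *For every level $j<d$, every $n\ge1$ and every $T\ge128^jkn^2$, every hierarchy satisfies*
$$W(n,T)\ge\frac{n\,\varepsilon_j(n)}{2^{14}(j+2)^2}.$$

*Proof.* Put
$$\lambda=\frac{\varepsilon_j(n)}{\ell_j},\qquad \gamma=\frac{\lambda}{128},\qquad \theta=\frac{\gamma}{32(j+1)}.$$
Note that $1/n\le\lambda^{j+2}\le1$. It suffices to derive a contradiction from $W(n,T)\le\theta\Delta n$.

Call the choice of any child other than the first a *detour*. In the stationary *base instance*, an arm has mean $\frac12-s\Delta$, where $s$ is the number of detours on its path at levels $0,\dots,j$. Set $N_0=T$ and $N_{h+1}=\gamma N_h/p_h$. For $h\le j$,
$$T\ge N_h\ge\gamma^jT/k\ge T/(128^jnk)\ge n.$$

We construct a path of detours $v_0,\dots,v_{j+1}$ starting at the root. Given $v_h$, let $Y$ be the number of detours that $v_h$ makes in its first $\lfloor N_h\rfloor$ calls under the base means. By locality, $Y$ is well defined even if the actual run makes fewer calls.

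To bound $Y$, consider the instance that keeps the base means below $v_h$ and gives all other arms mean $\frac12-(j+1)\Delta$. Its best mean is $\frac12-h\Delta$. A round loses at least $\Delta$ if $v_h$ is not called or if $v_h$ makes a detour. Among the first $\lfloor N_h\rfloor$ rounds, at least $Y$ are of one of these two kinds, because each missed call removes at most one of the $Y$ detours. Splitting these rounds into windows gives
$$\Delta\,\mathbb EY\le\lceil N_h/n\rceil\,W(n,T)\le2\theta\Delta N_h.$$

Hence some child $v_{h+1}$ other than the first receives, in expectation, at most $2\theta N_h/(p_h-1)\le4\theta N_h/p_h$ of the first $\lfloor N_h\rfloor$ calls of $v_h$. By Markov's inequality, it receives more than $N_{h+1}$ of them with probability at most $4\theta/\gamma=1/(8(j+1))$.

Return to the base instance. With probability at least $7/8$, none of these $j+1$ bad events occurs. By induction, each $v_h$ is then called at most $N_h$ times in $T$ rounds. In particular, $z=v_{j+1}$ is called at most $\rho T$ times, where $\rho=\gamma^{j+1}/k_j\le1/128$.

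Take $\omega=\lceil\lambda n\rceil\le\min\{n,2\lambda n\}$. By (1),
$$\omega\rho\ell_j^2\le\frac{2n\lambda^{j+2}\ell_j^2}{128k_j}\le\frac1{64}.$$
Claim 4.1 with $J=[T]$ now gives $W(n,T)\ge\Delta\lambda n/4>\theta\Delta n$, a contradiction. ∎

■ **Takeaway.** *Each level above a decision raises the denominator in the exponent of (1) by one, whichever algorithms are used.*

### 4.2 Few Switches: The Loss Remains

Theorem 4.2 uses a horizon much longer than the window. When only total regret counts, a child could spend its exploration budget early, and a neglected child might never exhaust it. We rule this out by first making the child the favorite for a length of time that it cannot anticipate.

**Theorem 4.3.** *Let $d=2$, with clusters of size $m$ and diameter $\ell$. For $3\le S\le T$, every hierarchy satisfies*
$$R_S(T)\ge c\,\min\{\ell T,\ (\ell mS)^{1/3}T^{2/3}\},$$
*where $c>0$ is an absolute constant.*

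*Proof.* We use the instances of Section 4.1 with $j=1$, so $\Delta=\ell/12$.

*One block.* Let $H\ge2$, and put
$$\lambda=\min\{1,m/(H\ell^2)\}^{1/3},\qquad \theta=\lambda/1024,\qquad B=\theta H.$$
Consider the instances of length $H$ in which some comparator with at most three pieces is optimal in every round. Suppose that the regret is at most $\Delta B$ on all of them.

Fix a cluster $P$. Give its first arm mean $\frac12-\Delta$ and its other arms mean $\frac12-2\Delta$. In instance $\tau$, the arms outside $P$ have mean $\frac12-2\Delta$ through round $\tau$, and mean $\frac12$ afterward. By locality, the outcomes of $P$'s successive calls do not depend on $\tau$. As in the proof of Theorem 4.2, the instance $\tau=H$ shows that the first $H$ calls of $P$ contain at most $B$ detours in expectation.

In instance $\tau$, the parent loses at least $\Delta$ whenever it skips $P$ up to round $\tau$ or calls $P$ after round $\tau$. With probability at least $15/16$, this happens at most $b=\lfloor16B\rfloor$ times. On that event, every call to $P$ after round $\tau$ is its $s$-th call for some $s\in(\tau-b,\tau+b]\cap[H]$.

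For a non-first arm $z$ of $P$, let $Z_{\tau,z}$ count the calls with indices in this set that select $z$. Each index belongs to the sets of at most $2b$ values of $\tau$, so
$$\sum_{\tau=1}^{\lfloor H/2\rfloor}\sum_z\mathbb EZ_{\tau,z}\le2bB\le32B^2.$$
The sum has at least $Hm/6$ terms, so some pair satisfies $\mathbb EZ_{\tau,z}\le192\theta^2H/m$.

Fix this pair and let $J=(\tau,H]$, so that $|J|\ge\lceil H/2\rceil$. By Markov's inequality and a union bound, with probability at least $7/8$ the number of pulls of $z$ in $J$ is at most
$$3072\,\theta^2H/m\le\rho|J|,\qquad\text{where }\rho=\frac{\lambda^2}{128m}.$$

Take $\omega=\lceil\lambda H/2\rceil\le|J|$. Since $\lambda H\ge1$, we have $\omega\le2\lambda H$ and hence $\omega\rho\ell^2\le1/64$. Claim 4.1 gives an instance with regret at least $\Delta\lambda H/8>\Delta B$. Its best arm is initially the first arm of $P$, then an arm outside $P$, and finally $z$. This contradicts our supposition, so some three-piece instance has regret above $\Delta\theta H$.

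*Many blocks.* Use $\lfloor S/3\rfloor$ blocks of length $H=\lfloor T/\lfloor S/3\rfloor\rfloor$, and give all arms equal means in any leftover rounds. Choose the blocks' instances in order.

Once the earlier blocks are fixed, the seed and all node histories together form a shared seed for the next block, independent of its fresh rewards. The one-block bound therefore applies to it. Its instance is chosen from the distribution of this seed, so the adversary is oblivious. The blocks cover at least $T/2$ rounds and $H\le5T/S$. Summing their regrets proves the theorem. ∎

### 4.3 Tolls: Nothing More to Lose

We begin with three properties of the update.

**Claim 4.4.** *Let $\sigma,L,\eta>0$ with $\eta L\le1/4$, and let $q$ be a distribution with all $q_i\ge\sigma/(5L)$. Suppose that $g_i\ge\sigma-2Lq_i$ for all $i$, and that $G=\sum_ig_i\le3L$. Then $q'=\mathrm{Upd}(q,g,\eta)$ is a distribution, and:*

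1. $q'_i\ge\sigma/(5L)$;
2. $1/q'_i\le(1+10\eta L)/q_i$;
3. $\eta^{-1}\ln(q'_i/q_i)\ge\zeta-\eta\zeta^2-G$, *where* $\zeta=g_i/q_i$.

*Proof.* The numerators of the update are positive and sum to the denominator. Moreover,
$$q'_i\ge\frac{(1-2\eta L)q_i+\eta\sigma}{1+3\eta L}.$$
This gives the first two parts. For the third, write $\ln(q'_i/q_i)=\ln(1+\eta\zeta)-\ln(1+\eta G)$. Apply $\ln(1+s)\ge s-s^2$, which is valid because $\eta\zeta\ge-1/2$, and $\ln(1+s)\le s$. ∎

The claim applies to $x^j$ with $L=L_{h,j}\ge\varepsilon$, because a negative toll implies $w_i<x^j_i$. It applies to $w$ with $L=A$, because $|\varphi_i|\le A$. The uniform initial distributions satisfy the required lower bounds, so these bounds hold throughout the run.

Given the current state and mean vector $c$, let $\mu(v)$ be the expected reward of calling $v$. The next claim splits the regret into one component per level. As a component passes up the tree, its size stays proportional to the diameter of the level where it arose. As in Algorithm 1, frozen levels have been removed.

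**Claim 4.5.** *Let $v$ be a node of level $h$ and $a$ an arm below it. There are functions $\Psi_j\in[0,D_{h,j}]$, for $h\le j<d$, of the state of $v$'s subtree, with the following property. In every reachable state and for every admissible mean vector, there are numbers $s_j$ such that*
$$c(a)-\mu(v)=(d-h)^2\varepsilon+\sum_{j=h}^{d-1}s_j,\qquad |s_j|\le A_h\ell_j,\qquad s_j\le\mathbb E[\Psi_j-\Psi'_j].$$
*Here a prime denotes the value after one call of $v$.*

*Proof.* We use induction from the leaves, where the claim is trivial. Let $u$ be the child of $v$ on the path to $a$. Let $\Phi_j$ and $r_j$, for $j>h$, be the functions and numbers that the claim gives for $u$. Write $\sigma=\sigma_h$, $\bar\varphi^j=\langle w,\varphi^j\rangle$ and $\bar\varphi=\langle w,\varphi\rangle$. Define
$$s_h=\mu(u)-\mu(v)-\varphi_u+\bar\varphi-\varepsilon,\qquad s_j=r_j+\varphi^j_u-\bar\varphi^j-2\varepsilon\quad(j>h).$$

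*The identity and the sizes.* The tolls cancel in $\sum_js_j$. The identity then follows from the one for $u$, since
$$(d-h-1)^2+1+2(d-h-1)=(d-h)^2.$$
For $j>h$ we have $|s_j|\le7A_{h+1}\ell_j\le A_h\ell_j$. Since $|\mu(u)-\mu(v)|\le\ell_h$ and the diameters are nonincreasing, we also have
$$|s_h|\le\big(2+4(d-1)A_{h+1}\big)\ell_h\le A_h\ell_h.$$

*The node's own component.* Let $\Psi_h=\alpha_h^{-1}\ln(1/w_u)$, which lies in $[0,D_{h,h}]$. In the update of $w$,
$$\zeta=\frac{X\mathbf 1\{b=u\}}{w_u}-\varphi_u+\frac{\sigma}{w_u}.$$
Therefore $\mathbb E\zeta=\mu(u)-\varphi_u+\sigma/w_u$ and $\mathbb EG=\mu(v)-\bar\varphi+\varepsilon$. Since $\sigma/w_u\le5A$,
$$\alpha_h\mathbb E\zeta^2\le\alpha_h\big(2/w_u+72A^2\big)\le\sigma/w_u.$$
Claim 4.4(3) gives $\mathbb E[\Psi_h-\Psi'_h]\ge s_h$.

*An inherited component.* Fix $j>h$, and abbreviate
$$L=L_{h,j},\quad D=D_{h+1,j},\quad \eta=\eta_{h,j},\quad x=x^j_u,\quad y=w_u/x.$$
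The definitions give $\varepsilon\le L\le A$ and $D\ge A^2/\varepsilon$. Let
$$\Psi_j=\frac{\Phi_j}{x}+\frac1\eta\ln\frac1x.$$
Since $1/x\le5L/\sigma$, we have $0\le\Psi_j\le45\Lambda LD/\sigma=D_{h,j}$.

The subtree of $u$ changes only if $u$ is called, so $\mathbb E[\Phi_j-\Phi'_j]\ge w_ur_j$. Together with Claim 4.4(2) and $0\le\Phi'_j\le D$, this gives
$$\mathbb E\Big[\frac{\Phi_j}{x}-\frac{\Phi'_j}{x'}\Big]\ge yr_j-\frac{10\eta LD}{x}=yr_j-\frac{\sigma}{4x}.\tag{2}$$

In the update of $x^j$, we have $\zeta=y\varphi^j_u+\sigma/x$ and $G=\bar\varphi^j+\varepsilon$. Using $y\le1/x\le5L/\sigma$,
$$\eta\zeta^2\le8\eta L^2y^2+\frac{2\eta\sigma^2}{x^2}\le\frac{L^2y}{D}+\frac{\sigma^2}{4Dx}\le\varepsilon y+\frac{\sigma}{4x}.$$
Also $\varepsilon y\le\varepsilon+L|y-1|$. Claim 4.4(3) therefore yields
$$\frac1\eta\ln\frac{x'}x\ge y\varphi^j_u+\frac{3\sigma}{4x}-L|y-1|-\bar\varphi^j-2\varepsilon.\tag{3}$$
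Adding (2) and (3) gives
$$\mathbb E[\Psi_j-\Psi'_j]\ge y(r_j+\varphi^j_u)-L|y-1|-\bar\varphi^j-2\varepsilon.$$

Finally, $|r_j|\le L$, while $\varphi^j_u$ equals $2L$ when $y\ge1$ and $-2L$ otherwise. Thus
$$(y-1)(r_j+\varphi^j_u)\ge L|y-1|.$$
Substituting this into the previous display gives $\mathbb E[\Psi_j-\Psi'_j]\ge s_j$. ∎

**Theorem 4.6.** *On every admissible instance, TBoB with parameter $\varepsilon\in(0,1]$ satisfies, for every interval $I$ and arm $a$,*
$$R(I,a)\le(d^2+1)\,\varepsilon|I|+C_d\sum_{j:\,\ell_j>\varepsilon}\frac{k_j}{\varepsilon}\Big(\frac{\ell_j}{\varepsilon}\Big)^{j}\ln^{j+1}\frac k\varepsilon,\tag{4}$$
*where $C_d$ depends only on $d$. In particular, the choice $\varepsilon=\min\{1,\varepsilon^*(n)\log_2(kn)\}$ gives*
$$R(I,a)=O_d\big((|I|+n)\,\varepsilon^*(n)\log(kn)\big).\tag{5}$$

*Proof.* If some level is frozen, replace $a$ by the arm that its topmost frozen ancestor plays. This costs at most $\varepsilon$ per round.

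Apply Claim 4.5 at the root in each round of $I$ and take expectations. The potentials telescope, leaving at most $d^2\varepsilon|I|+\sum_jD_{0,j}$. Unrolling the definitions gives
$$D_{0,j}\le80A^2\Lambda\,(45A\Lambda)^j\,\frac{k_j}{\varepsilon}\Big(\frac{\ell_j}\varepsilon\Big)^j,$$
which proves (4).

For (5), consider a level with $\ell_j>\varepsilon$. Then $\varepsilon_j(n)\le\varepsilon<\ell_j\le1$, so
$$\varepsilon_j(n)^{j+2}=k_j\ell_j^j/n\qquad\text{and}\qquad\varepsilon\ge\varepsilon_j(n)\log_2(kn).$$
It follows that $\varepsilon^{j+2}\ge\varepsilon^j/n$. Hence $\varepsilon\ge n^{-1/2}$ and $\ln(k/\varepsilon)\le\log_2(kn)$. The $j$-th summand in (4) is therefore
$$n\varepsilon\,\big(\varepsilon_j(n)/\varepsilon\big)^{j+2}\ln^{j+1}(k/\varepsilon)\le n\varepsilon.\qquad∎$$

Theorems 4.2 and 4.6 together give the main result.

**Corollary 4.7.** *For fixed $d$ and $T\ge128^{d-1}kn^2$, the smallest window regret of a hierarchy lies between $\Omega_d(n\varepsilon^*(n))$ and $O_d(n\varepsilon^*(n)\log(kn))$. For the ABoB architecture on an $\ell$-partition with equal clusters, it equals*
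$$\min\{n,\sqrt{pn}\}+\min\{\ell n,\ (\ell k)^{1/3}n^{2/3}\}$$
*up to a factor $O(\log(kn))$.*

For switching regret, take $n=\lceil T/S\rceil$ and sum (5) over the comparator's pieces.

**Corollary 4.8.** *In the same two-level setting, for $1\le S\le T$, TBoB tuned for $T/S$ satisfies*
$$R_S(T)=O\Big(\big(\sqrt{pST}+\min\{\ell T,(\ell kS)^{1/3}T^{2/3}\}\big)\log(kT)\Big).$$

For $T\ge pS$, the first term is necessary. This is the classical $\Omega(\sqrt{pH})$ lower bound for $p$ Bernoulli arms and $H\ge p$ rounds [3], applied to the clusters in each of $S$ blocks. The second term is within $O(p^{1/3})$ of Theorem 4.3. We do not close this gap when $p$ grows.

■ **Takeaway.** *Tighter clusters reduce the price of the hierarchy. For two-level window regret, that price is at most logarithmic when $\ell\le\sqrt{k/n}$, and it grows as $(\ell^2n/k)^{1/6}$, up to logarithms, beyond that point.*

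### 4.4 Discussion: Consequences and Scope

The window bounds below assume the horizon condition of Theorem 4.2.

**Comparison with flat learning.** A flat learner can run the depth-one case of TBoB either on all $k$ arms or on one representative per cluster. Its window regret is then $\tilde O(\min\{\sqrt{kn},\sqrt{pn}+\ell n\})$, which gives the table in Section 1. In the range $\ell\le\sqrt{k/n}$, children that always play one fixed arm are already optimal up to a logarithm.

**A concrete example.** Take the parameters highlighted in [1]: $p=\sqrt k$ and $\ell=k^{-1/4}$. For $n\ge k^{3/2}$, the optimal window regret of a hierarchy is $\tilde\Theta(k^{1/4}n^{2/3})$. The factor $k^{1/4}$ is thus attainable without side information, but it comes with the exponent $2/3$.

**Deeper hierarchies.** Take a binary tree with $\ell_j=2^{-j}$ and depth at least $\log_2n$. A flat learner using about $n^{1/3}$ representatives has window regret $\tilde O(n^{2/3})$. In contrast, $j=\lfloor\sqrt{\log_2n}\rfloor$ gives
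$$\varepsilon_j(n)\ge2^{-j}n^{-1/(j+2)}\ge2^{-2\sqrt{\log_2n}}.$$
By Theorem 4.2, every hierarchy on this tree has window regret $n^{1-o(1)}$.

**What the lower bounds require.** Both rely on locality. They do not cover children that read a global clock or receive importance weights from the parent. They also make no claim about the best possible fixed-arm regret.

## 5 Conclusion

For regular hierarchies of fixed depth without clocks or messages, we determined the long-horizon window regret within one logarithmic factor. Against a traveling arm, no choice of parent and children preserves the flat guarantee in general, and TBoB limits the loss to what the architecture forces. The dependence of the switching regret on the number of clusters remains open, as do the logarithmic factor and the case of unequal clusters.

## A Technical Appendix: EXP3 over EXP3 against a Fixed Arm

The proof of Claim 6.1(2) in [1] applies a child's regret bound to all $T$ rounds, although the child is updated only when called. This is the starvation problem described in [6], and Hou [9] observed linear regret for standard bandit policies in two-stage simulations. The following example shows that Theorem 6.2 of [1] fails. It also shows that the term $\ell T$ in their Corollary 6.4 cannot be improved in order.

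**Claim A.1.** *Fix $\ell\in(0,1]$, and take two clusters of two arms. Run ABoB with the EXP3 algorithm of [3] at both levels, with exploration parameters of order $T^{-1/2}$. Some deterministic reward sequence with values in $[0,\ell]$ gives expected regret at least $(1/16-o(1))\ell T$ against a fixed arm.*

*Proof.* Let $P=\{a_1,a_2\}$, and let both arms of the other cluster have the same reward. Put $\tau=\lfloor T/18\rfloor$. The rewards of $a_1$, $a_2$ and the other cluster are
$$(\ell,\ 0,\ \ell/4)\ \text{ for }t\le\tau,\qquad(0,\ \ell,\ 7\ell/8)\ \text{ for }t>\tau.$$

The *child's lead* is the cumulative reward of $a_1$ minus that of $a_2$, over the rounds in which $P$ is called. The *parent's lead* is the cumulative conditional mean reward of $P$ minus that of the other cluster, over all rounds.

The error in each learner's estimate of its lead is a martingale of variance $O(T^{3/2})$. So is the number of calls to $P$ minus the sum of their conditional probabilities. By Doob's inequality, with probability $1-o(1)$ all three stay below $T^{4/5}$ in absolute value. We work on this event. Whenever a lead has magnitude at least $3T^{4/5}$, the corresponding learner picks its trailing option with probability $o(1)$.

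Up to round $\tau$, the estimate of $a_2$ stays at zero, so $P$ has conditional mean at least $\ell/2$. The parent's lead thus grows by at least $\ell/4$ per round, and $P$ is called $\tau-o(T)$ times. At round $\tau$, the child's lead is $\ell\tau-o(T)$ and the parent's lead is at most $3\ell\tau/4$.

After round $\tau$, as long as the child's lead exceeds $\ell\tau/10$, cluster $P$ has conditional mean $o(1)$. The parent's lead then falls by $7\ell/8-o(1)$ per round, so $P$ is called at most $6\tau/7+o(T)$ more times. The child's lead therefore stays above $\ell\tau/7-o(T)$ and never falls to $\ell\tau/10$.

The expected total reward is thus at most $\ell\tau+\frac78\ell(T-\tau)+o(T)$, while $a_2$ earns $\ell(T-\tau)$. The difference is at least $\ell(T-9\tau)/8-o(T)\ge(1/16-o(1))\ell T$. ∎
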